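\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{When Does Training Keep the Certificate?\\ Normal Holonomy of Certifiable Optimization Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A certifiable optimization layer solves a non-convex polynomial problem through a tight semidefinite programming (SDP) relaxation and backpropagates through the global minimizer. Tightness is known to survive small perturbations of the cost. We ask when it survives training. If the cost is linear in the parameters, then gradient flow, for any loss, is parallel transport in the normal bundle of the lifted feasible set. We use this to prove three results. First, when the whole cost matrix is trained, a single label can drive a certified problem to a tie between two minimizers, whatever redundant constraints are used. Second, among layers with a transitive symmetry, those whose minimizer always stays unique and nondegenerate are exactly the isoparametric submanifolds and their focal manifolds. These layers have no spurious local minima in the first place. Third, for quadratic costs on $\SO(3)$, and for forms of even degree on spheres of dimension at least three, we determine exactly which initializations stay certified under every sequence of losses. The answer is one explicit inequality.
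\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{ptimization} layers allow a robotics pipeline to be trained through the models that it contains. When the embedded problem is non-convex, a local solver may return a spurious minimum, and its gradient then misleads the training. The SDPRLayer of Holmes, D\"umbgen and Barfoot~\cite{sdpr} avoids this by solving an SDP relaxation. If the relaxation has a certificate matrix of corank one, the layer returns the global minimizer and its correct Jacobian.

Such a certificate is needed at every iteration. In~\cite{sdpr}, the expectation that it will persist rests on the stability theory of Cifuentes et al.~\cite{capt}, which covers small perturbations. Training is not a small perturbation, since its purpose is to move the minimizer. Neither is it an arbitrary one, since every backpropagated gradient lies in the row space of the solution Jacobian. This leads to a question that, to our knowledge, has not been posed: \emph{which layers, and which initializations, keep their certificate no matter what they are trained on?}

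\subsection{Contributions}

We study layers whose cost is linear in the trained parameters. We call an initialization \emph{safe} if no training can bring it to a cost with a non-unique or degenerate minimizer. At such a cost, no relaxation has a corank-one certificate.

Our first result is negative. If the full cost matrix is trained, there are always unsafe certified initializations, and a squared loss with one fixed label suffices to expose them (Theorem~\ref{thm:full}).

As a second contribution, we classify the layers with a transitive symmetry for which all regular initializations are safe (Theorem~\ref{thm:class}). None of them has a spurious minimum. For symmetric layers, therefore, the difficulty that motivates certification implies that training can defeat it.

Our third contribution is an exact description of the safe initializations for a basic family of layers (Theorem~\ref{thm:sphere}). For a quadratic cost on $\SO(3)$ with matrix $Q$, the condition is
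\begin{equation}\label{eq:so3}
(\text{mean cost}-\text{minimum cost})^2>\tfrac{38}{5}\,\|Q^\circ\|_F^2,
\end{equation}
where $Q^\circ$ is $Q$ with the component that is constant on $\SO(3)$ projected out. If \eqref{eq:so3} holds initially, the relaxation stays tight for all time and all losses. If it fails, some sequence of losses destroys the certificate.

\subsection{Outline}

Sections~\ref{sec:related} and~\ref{sec:background} cover related work and background. Section~\ref{sec:transport} identifies training with parallel transport. Section~\ref{sec:class} classifies safe layers, and Section~\ref{sec:sphere} computes safe initializations. Section~\ref{sec:examples} gives examples from rotation estimation, and Section~\ref{sec:conclusion} discusses limitations. Two lemmas are proved in the Appendix.

\section{Related Work}\label{sec:related}

\subsection{Tightness of Semidefinite Relaxations}

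Existing guarantees concern a fixed cost or a neighbourhood of one. Local stability, with estimates of the admissible perturbation, is proved in~\cite{capt}, and the region of tight costs is studied in~\cite{chs}. For quadratic costs on $\SO(3)$, tightness is common in practice~\cite{mw} but can fail~\cite{brynte}. The relaxation for forms on a sphere is that of Nie and Wang~\cite{nw}.

The closest precedent for our threshold is the critical radius of the Veronese manifold, computed by Kuriki and Takemura~\cite{kt} (see also~\cite{clr,be}). Uniqueness of the minimizer under our inequality can be deduced from it. We show that the SDP is tight up to this same radius, and that beyond it \emph{every} initialization is unsafe.

\subsection{Training Through Optimization Layers}

Rotation layers based on the singular value decomposition (SVD) and on eigenvectors are studied in~\cite{lev,per}. Choy~\cite{choy} computes the spectrum of the SVD Jacobian and notes that its kernel is the normal space of $\SO(3)$. We are concerned with the effect of this restriction over a whole trajectory. The method of finding all loss-independent conservation laws from a Lie algebra of gradient directions is due, for neural networks, to Marcotte et al.~\cite{mgp}.

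\subsection{Normal Holonomy}

We rely on the theory of normal holonomy~\cite{olmos,bco}. Heintze, Olmos and Thorbergsson~\cite{hot} characterize the submanifolds for which transport preserves the eigenvalues of all shape operators. Our classification derives this property from the assumption that transport merely preserves global optimality. The transitivity that we need for $\SO(3)$ can also be obtained from~\cite[Theorem B]{orr}. We compute the Lie algebra directly, which also covers higher dimensions.

\section{Background}\label{sec:background}

\subsection{Layers and Certificates}

Following~\cite{sdpr}, a \emph{layer} minimizes $x^\top Q_\theta x$ over
\[
\Omega=\{x:\ x^\top A_ix=0\ (i\ge1),\ x^\top A_0x=1\},
\]
where $x$ and $-x$ are identified. We assume that $\Omega$ is a compact, connected manifold of positive dimension, whose normal spaces are spanned by the constraint gradients. This is the Abadie constraint qualification (ACQ), and it permits redundant constraints.

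The parameter $\theta$ lies in a Euclidean space $V$, and $Q_\theta$ is linear in $\theta$. The cost is thus $\ip{\theta}{\phi(x)}$ for a quadratic map $\phi:\Omega\to V$, which we assume to be an embedding. The layer minimizes a linear function over the real-analytic manifold $M=\phi(\Omega)$.

A parameter is \emph{regular} if it has a unique minimizer $p(\theta)\in M$ and the Hessian there is positive definite. The regular parameters form an open, dense set $U$. A parameter is \emph{certified} if some matrix $H=Q_\theta+\sum_{i\ge0}\lambda_iA_i$ is positive semidefinite, has corank one, and annihilates a point of $\Omega$. Certified parameters are regular, because the cost equals $x^\top Hx-\lambda_0$ on $\Omega$. A \emph{spurious minimum} is a non-global local minimizer with positive definite Hessian.

\subsection{Normal Parallel Transport}

Let $T_p$ and $N_p$ be the tangent and normal spaces of $M$ at $p$, with orthogonal projectors $P_T$ and $P_N$. The point $p$ is critical for $\theta$ exactly when $\theta\in N_p$. The Hessian is then the \emph{shape operator} $S_\theta:T_p\to T_p$, which is linear in $\theta$. Every normal field $\theta(t)$ along a path $p(t)$ satisfies
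\begin{equation}\label{eq:wein}
P_T\dot\theta=-S_\theta\,\dot p.
\end{equation}
The field is \emph{parallel} if $P_N\dot\theta=0$. Parallel transport along a piecewise smooth path is a linear isometry of normal spaces.

Let $C_p\subset N_p$ be the closed convex cone of parameters minimized at $p$, and let $U_p=C_p\cap U$. The set $U_p$ is open in $N_p$, and $C_p+U_p\subset U_p$. Hence, if $U_p$ is non-empty, it is the interior of $C_p$ in $N_p$.

\subsection{Results From Submanifold Geometry}

Transport around contractible loops at $p$ gives the restricted normal holonomy group $\Phi_p$, with Lie algebra $\mathfrak h_p$. A vector $\theta\in N_p$ is \emph{principal} if its $\Phi_p$-orbit has maximal dimension. For such a vector, $\Sigma_p(\theta)=N_p\cap(\mathfrak h_p\theta)^\perp$ is called a \emph{section}. Let $\cS_p$ be the set of sections at $p$. Transport maps sections to sections. We use four known facts, for which~\cite{bco} is a general reference.

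\begin{enumerate}
\item[(F1)] $\Phi_p$ is compact and acts as the sum of a trivial representation and the isotropy representation of a symmetric space~\cite{olmos}. Consequently, the sections cover $N_p$, are conjugate under $\Phi_p$, and meet orbits orthogonally. A principal vector lies in exactly one section, and a fixed vector lies in all of them. The non-principal vectors of a section lie in finitely many of its hyperplanes. By the Ricci equation, the shape operators of a section commute.
\item[(F2)] Let $M$ be an orbit of a compact connected group $G\subset\SO(V)$ with Lie algebra $\mathfrak g$. For $X\in\mathfrak g$, put $B_X=P_NX|_{N_p}$. If $M$ affinely spans $V$, is not a product of submanifolds of orthogonal subspaces, and has dimension at least two, then $B_X\in\mathfrak h_p$~\cite{os}.
\item[(F3)] $M$ has \emph{constant principal curvatures} if the eigenvalues of $S_\theta$ are constant along every parallel field. It is \emph{isoparametric} if, in addition, $\mathfrak h_p=0$. The manifolds with constant principal curvatures are exactly the isoparametric ones and their focal manifolds~\cite{hot}. These are taut~\cite{hpt}, so a linear function that is Morse on one of them has a single local minimum.
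\item[(F4)] Call a vector field on the normal bundle \emph{horizontal} if its integral curves are parallel fields. Since the connection is analytic, the horizontal fields and their iterated brackets span, at $(p,\theta)$, the horizontal space plus $\mathfrak h_p\theta$~\cite[Section II.10]{kn}.
\end{enumerate}

\section{Training as Parallel Transport}\label{sec:transport}

By the implicit function theorem and \eqref{eq:wein}, the solution map on $U$ has Jacobian $-S_\theta^{-1}P_T$. Gradient flow on a loss $\ell_t(p(\theta))$ is therefore
\begin{equation}\label{eq:flow}
\dot\theta=S_\theta^{-1}\grad\ell_t(p(\theta)).
\end{equation}
The smooth loss $\ell_t:M\to\R$ may depend on time, which accounts for changing labels and learning rates. A \emph{training path} is a piecewise smooth solution of \eqref{eq:flow} in $U$.

\begin{proposition}[Transport]\label{prop:transport}
A path $\theta(t)$ in $U$ is a training path if and only if it is parallel along $p(\theta(t))$.
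\end{proposition}
\begin{IEEEproof}
The vector $\theta$ is normal at $p(\theta)$, and the right side of \eqref{eq:flow} is tangent. Conversely, a parallel field solves \eqref{eq:flow} for $\ell_t(q)=\ip{S_{\theta(t)}\dot\theta(t)}{q}$.
\end{IEEEproof}

Thus, the losses choose the route taken by the minimizer, and this route determines the parameter.

\begin{definition}[Safety]
A parameter $\theta\in U_p$ is \emph{safe} if its transport along every path $p(t)$ from $p$ stays in $U_{p(t)}$. A layer is \emph{safe} if all its regular parameters are safe.
\end{definition}

If $\theta$ is unsafe, some transport has a first exit time, at which it lies in $C_{p(t)}\setminus U_{p(t)}$. A training path then reaches a non-regular parameter in finite time. In a safe layer, every $U_p$ is non-empty, and transport maps the cones $C_p$ onto one another.

\begin{lemma}[Tie Test]\label{lem:tie}
In a safe layer, suppose that $p$ and $q$ both minimize $\zeta$, and that $S_\zeta\succ0$ at $p$. Then $q-p\in N_p$.
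\end{lemma}
\begin{IEEEproof}
Transport $\zeta$ along a path through $p$ with velocity $v$. The function $\ip{\zeta(t)}{q-p(t)}$ is non-negative and vanishes at $t=0$. Its derivative there, $-\ip{S_\zeta v}{q-p}$, is therefore zero for every $v\in T_p$.
\end{IEEEproof}

Training with a fixed preconditioner $K\succ0$ is equivalent to replacing $\phi$ by $K^{1/2}\phi$.

\begin{corollary}\label{cor:generic}
A layer that has a spurious minimum for some parameter is unsafe for almost every preconditioner.
\end{corollary}
\begin{IEEEproof}
Let $p$ be spurious for $\theta$. If $U_p$ is empty, no preconditioner gives a safe layer. Otherwise, a segment from $U_p$ to $\theta$ meets $\partial C_p$ at some $\zeta$ with $S_\zeta\succ0$. This $\zeta$ has a second minimizer $q$. By Lemma~\ref{lem:tie}, safety requires $K(q-p)\perp T_p$, which is a non-trivial linear condition on $K$.
\end{IEEEproof}

We now take $\theta=Q$ with the Frobenius norm, so that $\phi(x)=xx^\top$.

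\begin{theorem}[Full Cost Matrices]\label{thm:full}
Suppose that $A_0$ fixes a homogenizing coordinate, $x_h=1$, as in~\cite{sdpr}. There are a certified matrix $Q_0$ and a label $y\in\Omega$ with the following property. Gradient flow on $\|x(Q)-y\|^2$ from $Q_0$ stays certified until a finite time, at which the problem has two distinct global minimizers.
\end{theorem}
\begin{IEEEproof}
Choose $\bar x,x'\in\Omega$, with $p=\phi(\bar x)$ and $q=\phi(x')$, such that
\[
x'-\bar x\notin T_{\bar x}\Omega,\qquad q-p\notin N_p.
\]
The first condition can be met because $\Omega$ is not an affine subspace, and the second because $\|q-p\|$ is not constant in $p$. By analyticity, each holds on an open dense subset of $\Omega\times\Omega$, so they can be met together.

Let $\bar Q$ be the orthogonal projector onto $\{\bar x,x'\}^\perp$. Both points minimize it. Its Hessian at $\bar x$ is $2v^\top\bar Qv$. A tangent vector has $v_h=0$, so it lies in $\ker\bar Q$ only if it is a multiple of $x'-\bar x$. The Hessian is therefore positive definite.

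Near $\bar Q$ there is thus a smooth branch $x(Q)$ of local minimizers. By the ACQ, a maximal independent set of constraints supplies smooth multipliers that vanish at $\bar Q$. They give matrices $H(Q)$ with $H(Q)x(Q)=0$ and $H(\bar Q)=\bar Q$. On $x(Q)^\perp$, the matrix $H(Q)$ has one simple eigenvalue $\lambda(Q)$ near zero, and its other eigenvalues are near one. Hence the branch is certified whenever $\lambda(Q)>0$.

At $\bar Q$, the unit eigenvector is $w=\alpha x'+\beta\bar x$ with $\alpha\ne0$. Differentiating $Hx=0$ shows that $dH\,\bar x$ is orthogonal to $\bar x$ and $x'$. Feasibility gives $x'^\top Hx'=\ip{Q}{q-\phi(x(Q))}$. Since $\bar Q\in N_p$, it follows that
\[
d\lambda=w^\top dH\,w=\alpha^2x'^\top dH\,x'=\alpha^2\ip{dQ}{q-p}.
\]

Consider the vector field \eqref{eq:flow} evaluated on the branch. As $y$ ranges over a neighbourhood of $\bar x$ in $\Omega$, its value at $\bar Q$ covers a neighbourhood of zero in $T_p$. Since $q-p\notin N_p$, some label gives $\dot\lambda<0$. Running the flow backward from $\bar Q$ for a short time yields $Q_0$.
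\end{IEEEproof}

\section{Classification of Safe Layers}\label{sec:class}

Corollary~\ref{cor:generic} leaves out special metrics, and the Frobenius metrics used in robotics are special because they respect the symmetries of the problem. We call a layer \emph{symmetric} if $M$ is an orbit of a compact connected group $G\subset\SO(V)$. Examples include registration and rotation averaging.

\begin{theorem}[Safe Layers]\label{thm:class}
For a symmetric layer, the following are equivalent:
\begin{enumerate}
\item[(a)] the layer is safe;
\item[(b)] $M$ has constant principal curvatures;
\item[(c)] $M$ is an isoparametric submanifold or a focal manifold of one.
\end{enumerate}
If they hold, then no parameter has a spurious minimum, and training conserves every eigenvalue of the Hessian.
\end{theorem}

We begin with two reductions. Subtracting the centroid of $M$ changes each cost by a constant. After restricting to the span and rescaling, we may assume that $M$ lies in the unit sphere and affinely spans $V$. The position vector $p$ is then a parallel normal field, with $S_p=-I$ and $-p\in U_p$. In particular, $p$ belongs to every section at $p$.

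Next, suppose that $M=M_1\times M_2$ in orthogonal subspaces. Each of (a) and (b) holds for $M$ exactly when it holds for both factors. The factors are again symmetric. Indeed, if $X_{12}$ is the off-diagonal block of $X\in\mathfrak g$ and $p_2,p_2'\in M_2$, then $X_{12}(p_2-p_2')$ is tangent to the compact manifold $M_1$ everywhere. It is therefore zero, so $X_{12}=0$. To prove that (a) implies (b), we may thus assume that $M$ is not a product.

Under these assumptions, the key step is that a section persists across the boundary of $C_p$. The proof is in Appendix~\ref{app:cross}.

\begin{lemma}[Crossing]\label{lem:cross}
Suppose that the layer is safe. If $\Sigma\in\cS_p$ and $\zeta\in\Sigma\cap\partial C_p$, then there is $q\in M\setminus\{p\}$ with $\Sigma\in\cS_q$ and $\ip{\zeta}{q-p}=0$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:class}]
By (F3), (b) and (c) are equivalent. They exclude spurious minima, since such a minimum survives a small perturbation to a Morse function. They also give $U_p=\{\theta\in N_p:S_\theta\succ0\}$: if such a $\theta$ had a second minimizer, then $p$ would be spurious for $\theta+\epsilon p$ with small $\epsilon>0$. Hence (b) implies (a).

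Now assume (a). We prove (b) in four steps.

\emph{Step 1: each section is tiled by finitely many cones.} Fix a section $\Sigma$ at any point, and let $\mathcal P=\{q\in M:\Sigma\in\cS_q\}\subset\Sigma$. The sets $U_q\cap\Sigma$, for $q\in\mathcal P$, are disjoint, non-empty open cones in $\Sigma$. They are congruent by safety and (F1), so $\mathcal P$ is finite.

Given $\theta\in\Sigma$, let $q$ minimize $\ip{\theta}{\cdot}$ over $\mathcal P$. We claim that $\theta\in C_q$. Otherwise, $\zeta=(1-s)(-q)+s\theta$ lies in $\partial C_q$ for some $s\in(0,1)$. Lemma~\ref{lem:cross} gives $q'\in\mathcal P\setminus\{q\}$ with $\ip{\zeta}{q'-q}=0$. Since $\ip{-q}{q'-q}>0$, we obtain $\ip{\theta}{q'-q}<0$, a contradiction. If $q$ is the only minimizer in $\mathcal P$, the claim also applies to $\theta+\epsilon q$, so $\theta\in U_q$.

Let $U^\circ$ be the open set of $\theta\in U$ that are principal at $p(\theta)$. On this set, $\Sigma(\theta)=\Sigma_{p(\theta)}(\theta)$ depends smoothly on $\theta$. We have shown that, for every section $\Sigma$,
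\begin{equation}\label{eq:same}
\Sigma(\theta)=\Sigma\quad\text{for all }\theta\in\Sigma\cap U^\circ,
\end{equation}
and that $\Sigma\setminus U^\circ$ lies in finitely many hyperplanes of $\Sigma$.

\emph{Step 2: every parallel field preserves $U^\circ$.} Let $\xi(t)$ be parallel along $p(t)$, where $p(t)$ need not minimize $\xi(t)$. Choose a transported section $\Sigma_t\in\cS_{p(t)}$ containing $\xi(t)$. On an interval where $\xi(t)\in U^\circ$, let $q(t)$ be its minimizer. We have $\dot\xi\in T_{p(t)}$, which is orthogonal to $\Sigma_t$. By \eqref{eq:same}, the component of $\dot\xi$ in $N_{q(t)}$ lies in $\mathfrak h_{q(t)}\xi$.

After transport back along $q(t)$, the curve $\xi(t)$ is thus tangent to the holonomy orbits. These foliate the principal vectors, so the curve stays in one orbit. Consequently, the distance from $\xi(t)$ to $N_{q(t)}\setminus(U_{q(t)}\cap U^\circ)$ is a positive constant. As $\|\xi(t)\|$ is also constant and $M$ is compact, $\xi(t)$ stays in a compact subset of $U^\circ$. The set of times at which $\xi(t)\in U^\circ$ is therefore open and closed.

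\emph{Step 3: if $\xi\in N_p\cap U^\circ$, then $S_\xi$ is invertible at $p$.} Suppose that $S_\xi v=0$. Transport $\xi$, and a section containing it, along a path with $\dot p(0)=v$. Then $\dot\xi(0)=0$. By \eqref{eq:same}, the orthogonal projector $\Pi_t$ onto $\Sigma_t=\Sigma(\xi(t))$ has $\dot\Pi_0=0$. Differentiating $p(t)=\Pi_tp(t)$ gives $v=\Pi_0v=0$.

\emph{Step 4: the eigenvalues are constant.} Let $\xi(t)$ be parallel along $p(t)$, and suppose that $\xi(0)$ avoids the hyperplanes of Step~1 in a section at $p(0)$. The set
\[
\Lambda=\{\lambda\in\R:\ \xi(t)+\lambda p(t)\notin U^\circ\}
\]
is finite at $t=0$, and it is independent of $t$ by Step~2. Since $S_{\xi+\lambda p}=S_\xi-\lambda I$, Step~3 places every eigenvalue of $S_{\xi(t)}$ in $\Lambda$. The eigenvalues are continuous in $t$, hence constant. Such initial vectors are dense in $N_{p(0)}$, which proves (b).
\end{IEEEproof}

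\section{Exact Safe Initializations}\label{sec:sphere}

An unsafe layer can still be used if it is initialized well. We consider the minimization of a form $f$ of degree $2k\ge4$ over the unit sphere in $\R^n$, $n\ge2$. Here $x=z^{\otimes k}$ is a symmetric tensor, $A_0=I$, and the $A_i$ span all quadratic forms vanishing on these tensors. The whole of $Q$ is trained.

Only the projection of $Q$ onto the symmetric tensors of order $2k$ affects the cost or receives a gradient. We identify this projection with $f$ and write $\|f\|$ for its Frobenius (Bombieri) norm. The monomials are orthogonal, and $\|z^\alpha\|^2=\alpha!/(2k)!$.

Let $\omega=\|z\|^{2k}$, and let $\mu$ be the mean of $f$ over the sphere. By rotation invariance, $\mu=\ip{f}{\omega}/R$, where
\[
R=\|\omega\|^2=\frac{n(n+2)\cdots(n+2k-2)}{1\cdot3\cdots(2k-1)}.
\]
Define
\[
\delta=\mu-f_{\min},\quad \sigma=\|f-\mu\omega\|,\quad \gamma=\frac{2k-1}{3k-1}-\frac1R.
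\]

\begin{theorem}[Sharp Threshold]\label{thm:sphere}
Training conserves $\delta$ and $\sigma$. Moreover:
\begin{enumerate}
\item If $\delta^2>\gamma\sigma^2$, then $f$ is safe, and every form on every training path from $f$ is certified.
\item If $n\ge4$, then every regular $f$ with $\delta^2\le\gamma\sigma^2$ is unsafe.
\item If $n\ge4$, then some training path leads from a certified form to a regular form whose SDP bound is strictly below its minimum.
\end{enumerate}
\end{theorem}

Part 3 shows that the relaxation itself can fail while the true minimizer remains unique and smooth.

Write $z=(s,y)\in\R\times\R^{n-1}$, and let $V_j$ consist of the forms of degree $j$ in $y$ and $2k-j$ in $s$. The point $e=(1,0)$ lifts to $p=s^{2k}$, where $T_p=V_1$. Put
\[
u=\omega-s^{2k},\qquad V_+=\bigoplus_{j\ge2}V_j,\qquad W=V_+\cap u^\perp,
\]
so that $N_p=\R\omega\oplus\R u\oplus W$. We also set
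\[
\rho=\|u\|^2=R-1,\quad \kappa=\frac{2k-1}{k},\quad \tau^2=\frac{\rho}{\kappa\rho-1}.
\]
Note that $\kappa\rho>1$, since $R\ge8/3$.

Let $E$ be the orthogonal complement of $e^{\otimes k}$ in the symmetric tensors of order $k$. For a symmetric operator $H$ on $E$, extended by zero, let $\mathcal A(H)=x^\top Hx\in V_+$. Thus $\mathcal A(I)=u$.

\begin{lemma}[Gram Matrices]\label{lem:gram}
Every $g\in V_+$ equals $\mathcal A(H)$ for some $H$ with $\|H\|_F^2\le\kappa\|g\|^2$.
\end{lemma}
\begin{IEEEproof}
The adjoint $\mathcal A^*$ writes the tensor $g$ as an $n^k\times n^k$ matrix and deletes the row and column indexed by $(1,\dots,1)$. If $g\in V_j$, its non-zero entries have exactly $j$ indices different from $1$. The $\binom{2k}{j}$ placements of these indices carry equal shares of $\|g\|^2$, and $2\binom kj$ placements are deleted. Different values of $j$ use disjoint entries. Hence $\mathcal A\mathcal A^*$ acts on $V_j$ as the scalar $1-2\binom kj/\binom{2k}j$. This scalar is smallest at $j=2$, where it equals $1/\kappa$. Take $H=\mathcal A^*(\mathcal A\mathcal A^*)^{-1}g$.
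\end{IEEEproof}

For $X\in\so(n)$, acting on forms, the skew operator $B_X=P_NX|_{N_p}$ annihilates $p$ and $\omega$. It therefore acts on $W$. The next lemma is proved in Appendix~\ref{app:lie}.

\begin{lemma}[Controllability]\label{lem:lie}
If $n\ge4$, the operators $B_X$ generate the Lie algebra $\so(W)$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sphere}]
Rotate a minimizer of $f$ to $e$ and write
\[
f=f(e)\,\omega+au+\xi,\qquad \xi\in W.
\]
Then $\delta=a\rho/R\ge0$ and $\sigma^2=a^2\rho/R+\|\xi\|^2$. Since $\gamma=(\kappa\rho-1)/(R(\kappa+1))$, we have
\begin{equation}\label{eq:cone}
\delta^2>\gamma\sigma^2\iff\|\xi\|<\tau a.
\end{equation}
The fields $p$ and $\omega$ are parallel, and transport is an isometry. Transport therefore conserves $a$ and $\|\xi\|$, and training conserves $\delta$ and $\sigma$.

\emph{Part 1.} Put $b=\kappa\rho a/(\kappa\rho-1)$, so that
\[
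b^2=\kappa\rho(a-b)^2+\kappa\tau^2a^2.
\]
Lemma~\ref{lem:gram} gives $(a-b)u+\xi=\mathcal A(H')$ with
\[
\|H'\|_F^2\le\kappa\rho(a-b)^2+\kappa\|\xi\|^2<b^2.
\]
Thus $f-f(e)\omega=\mathcal A(bI+H')$, and $bI+H'\succ0$ on $E$. This is a certificate of corank one. The argument uses only $\|\xi\|<\tau a$, so it applies to every transport of $f$.

\emph{Part 2.} Regularity gives $a>0$. Let $g=k\,s^{2k-2}y_1^2$, which is one of the terms of $u$. We have $\ip gu=\|g\|^2=1/\kappa$. With $b$ as above, it follows that
\[
b(u-g)=au+\xi^*,\qquad \xi^*\in W,\quad\|\xi^*\|=\tau a.
\]
The coefficient of $s^{2k-2}y_1^2$ in $au+c\,\xi^*$ is affine in $c$, positive at $c=0$, and zero at $c=1$. For $c\ge1$, the Hessian at $e$ is therefore not positive definite.

The field $\exp(tX)\exp(-tB_X)f$ is parallel along $\exp(tX)p$. By Lemma~\ref{lem:lie}, products of the maps $\exp(-tB_X)$ exhaust $\SO(W)$. Up to a rotation of the variables, transport can thus replace $\xi$ by any vector of $W$ with the same norm. By \eqref{eq:cone}, one such vector is $c\,\xi^*$ with $c\ge1$. Hence $f$ is unsafe.

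\emph{Part 3.} Let $\mathcal K_1\subset\mathcal K_2$ be the sets of $\xi\in W$ for which $u+\xi$ is, respectively, a sum of squares and non-negative. Both are compact and convex, with zero in their interiors. At an interior point, a small multiple of $u$ can be subtracted from the form without losing the property. Interior points of $\mathcal K_1$ therefore give certified forms, and interior points of $\mathcal K_2$ give regular forms.

By Hilbert's theorem~\cite{hilbert}, some non-negative form is not a sum of squares. Subtracting its minimum times $\omega$, rotating and scaling shows that $\mathcal K_1\ne\mathcal K_2$. Choose $\xi_0\in\partial\mathcal K_1$ in the interior of $\mathcal K_2$. If $\xi_0$ were extreme in $\mathcal K_1$, then $u+\xi_0$ would be a single square. Its Hessian at $e$ would have rank at most one, contradicting regularity. Hence $\partial\mathcal K_1$ contains a segment through $\xi_0$.

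On this segment, choose $\xi_1,\xi_2$ close to $\xi_0$ with $\|\xi_1\|<\|\xi_2\|$, and rescale both to a common intermediate norm $r$. The first point moves outside $\mathcal K_1$, and the second moves into its interior. Both lie in a small open cap of the sphere $\|\xi\|=r$, inside the interior of $\mathcal K_2$. By Lemma~\ref{lem:lie} and the Chow--Rashevskii theorem, integral curves of the fields $\xi\mapsto B_X\xi$ join them within this cap. They define a training path by Proposition~\ref{prop:transport}. The final form has minimum zero and lies outside the closed cone of sums of squares, so its SDP bound is negative.
\end{IEEEproof}

The guarantee extends to finite steps with an explicit budget.

\begin{corollary}[Gradient Descent]\label{cor:steps}
Let $f_{j+1}=f_j+g_j$, where $g_j$ is a backpropagated gradient step for any loss and any step size. The forms $f_0,\dots,f_J$ are all certified if
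\[
\sum_{j<J}\|g_j\|^2<\frac{\delta_0^2}{\gamma}-\sigma_0^2.
\]
\end{corollary}
\begin{IEEEproof}
The step is tangent at $p(f_j)$, so it is orthogonal to $f_j$, $\omega$ and $p(f_j)$. It changes neither the mean nor the cost of the current minimizer. Hence $\delta_{j+1}\ge\delta_j$ and $\sigma_{j+1}^2=\sigma_j^2+\|g_j\|^2$. Apply Part 1 inductively.
\end{IEEEproof}

\section{Examples}\label{sec:examples}

\subsection{Quadratic Costs on Rotations}

Matrix-weighted localization gives a quadratic cost on $\SO(3)$ once the translation is eliminated. Take $x=(1,\operatorname{vec}C)\in\R^{10}$ with all quadratic constraints, and train $Q$. Let $Q^\circ$ be the projection of $Q$ onto the span of the differences $xx^\top-x'x'^\top$.

In terms of a unit quaternion $z$, the entries of $x$ form a basis of the quadratic forms in $z$, and
\[
\ip{xx^\top}{x'x'^\top}=(1+\tr C^\top C')^2=16\,(z^\top z')^4.
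\]
Up to scale, this is therefore the layer of Section~\ref{sec:sphere} with $n=4$, $k=2$ and $\sigma=4\|Q^\circ\|_F$. Here $R=8$ and $\gamma=19/40$, which gives \eqref{eq:so3}. The mean cost is $Q_{hh}+\frac13\tr Q_{CC}$, where $Q_{CC}$ is the $9\times9$ block of $Q$. The test thus requires one SDP solve and one fixed linear projection.

\subsection{Point-Cloud Registration}

Consider the noise-free cost $\sum_i\|m_i-Cm_i\|^2$. Let $l_1,l_2,l_3$ be the eigenvalues of $\sum_im_im_i^\top$, at least two of which are positive. In principal axes, the quaternion form of the cost is a positive combination of the squares of all quadratic monomials except $s^2$. The cost is therefore certified. Expanding it gives
\[
\delta=2\sum_i l_i,\qquad\sigma^2=\frac{64}{3}\sum_i l_i^2.
\]
As an initialization for the full matrix $Q$, it is safe exactly when
\[
(l_1+l_2+l_3)^2>\tfrac{38}{15}\,(l_1^2+l_2^2+l_3^2).
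\]
An isotropic cloud passes this test. Every centred planar cloud fails it, including a checkerboard.

Up to a constant, the same cost has the form $\ip{L}{C}$. If only $L$ is trained, we obtain the SVD layer. Its manifold $\SO(3)\subset\R^{3\times3}$ is an orbit of the isotropy representation of a symmetric space, so it has constant principal curvatures~\cite{bco}. That layer is safe from every regular initialization. The same holds for eigenvector layers.

\subsection{Rotation Averaging}

On a connected simple graph, minimize $\sum_{ij}\ip{L_{ij}}{C_i^\top C_j}$ over rotations with $C_1=I$, and train the edge matrices $L_{ij}$. This layer is symmetric. \emph{It is safe if and only if the graph is a tree.}

For a tree, $M$ is a product of copies of $\SO(3)$, so it is safe. Otherwise, by Theorem~\ref{thm:class}, it suffices to exhibit a spurious minimum, a familiar phenomenon in rotation averaging (see, e.g.,~\cite{wbs}). Take a cycle of length $c$ through vertex $1$, relabelling if necessary. Give its edges the matrix $-D$, where $D$ is the rotation about the third axis by an angle $\alpha$ with $\pi/c<\alpha<\min(2\pi/c,\pi/2)$. Attach the remaining vertices by tree edges with matrix $-I$, and give all other edges zero cost.

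The point $C_i=I$ is critical. Write $C_i=\exp(w_i^\wedge)$ and $\Delta_i=w_{i+1}-w_i$. The second-order term on the cycle is the sum over $i$ of
\[
\cos\alpha\,\Delta_{i3}^2+\tfrac{1+\cos\alpha}{2}(\Delta_{i1}^2+\Delta_{i2}^2)+\sin\alpha\,(w_i\times w_{i+1})_3.
\]
On the planar Fourier mode of frequency $\psi=2\pi j/c$, $0<j<c$, its eigenvalue is $4\cos\frac\alpha2\sin\frac\psi2\sin\frac{\psi+\alpha}2>0$. The Hessian is thus positive definite once $w_1=0$. However, rotating by $2\pi/c$ along each edge of the cycle gives a lower cost.

\section{Conclusion and Future Work}\label{sec:conclusion}

We have shown that the persistence of a certificate under training is governed by the normal connection of the lifted feasible set. A symmetric layer is safe from all regular initializations only if it has no spurious minima. For quadratic costs on rotations, which are not safe in this sense, inequality \eqref{eq:so3} identifies the safe initializations exactly.

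Our results have three limitations. Unsafety is a worst-case property, so a particular dataset may never expose it. The classification assumes a transitive symmetry, and without one we have proved only Corollary~\ref{cor:generic} and Theorem~\ref{thm:full}. Finally, the theory covers linear parameterizations trained by gradient flow, with finite steps treated in Corollary~\ref{cor:steps}. A non-linear network upstream, or an adaptive optimizer, need not conserve $\delta$ and $\sigma$. The inequality $\delta^2>\gamma\sigma^2$ still certifies each individual cost in those settings, and enforcing it as a constraint during training is a natural next step.

\appendix

\subsection{Proof of Lemma~\ref{lem:cross}}\label{app:cross}

Let $\mathcal B=\{(p,\zeta):\zeta\in\partial C_p\}$. We show that one can take
\begin{equation}\label{eq:reflect}
q=p-2\ip p\nu\nu,
\end{equation}
where $\nu\in N_p$ is a unit vector that is non-negative on $C_p$ and orthogonal to $\zeta$. Since $-p$ is interior to $C_p$, we have $\ip p\nu<0$, so $q\ne p$.

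\emph{Reduction to generic points.} Moving along the direction $p$ retracts $N_p$ continuously onto $\partial C_p$, and this retraction preserves sections and principal vectors. It follows that $\mathcal B$ is a topological manifold of dimension $\dim V-1$, and that principal vectors are dense in each $\Sigma\cap\partial C_p$. The assertion, in the form \eqref{eq:reflect}, passes to limits of triples $(p,\Sigma,\zeta)$ by compactness. It therefore suffices to prove it for a dense set of points of $\mathcal B$ with $\zeta$ principal and $\Sigma=\Sigma_p(\zeta)$.

Let $\mathcal B^\circ$ consist of the points where $\zeta$ is principal, $\partial C_p$ is a smooth hypersurface of $N_p$ near $\zeta$, and $m=\dim\ker S_\zeta$ is locally constant on $\partial C_p$. Since $C_p$ is semialgebraic and $G$ is transitive, $\mathcal B^\circ$ is a smooth manifold that is open and dense in $\mathcal B$. Let $\nu$ be the inner unit normal of $\partial C_p$. It belongs to $\Sigma$, because $\Phi_p\zeta\subset\partial C_p$.

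By safety, horizontal directions are tangent to $\mathcal B^\circ$. On $\mathcal B^\circ$, the differential of $\pi(p,\zeta)=\zeta$ therefore has image
\begin{equation}\label{eq:image}
\im S_\zeta\oplus(N_p\cap\nu^\perp),
\end{equation}
and its kernel is the horizontal lift of $\ker S_\zeta$.

\emph{Case $m\ge1$.} We adapt the classical argument that curvature leaves are spheres. By the constant rank theorem, the local fibre of $\pi$ is $F\times\{\zeta\}$, where $F\subset M$ is a connected $m$-manifold of minimizers of $\zeta$. Let $\mathcal N$ be the normal space at $\zeta$ of the local image of $\pi$. By \eqref{eq:image}, we have $\mathcal N=T_rF\oplus\R\nu(r)$ for every $r\in F$.

Hence $F$ is open in the round $m$-sphere cut from the unit sphere by $p+\mathcal N$. This sphere has centre $c=p-\ip p\nu\nu$, and $r-c$ is a non-zero multiple of $\nu(r)$. Let $r(t)$ be a great circle in it from $p$ to the antipode, which is the point $q$ of \eqref{eq:reflect}. By analyticity, the whole circle lies in $M$.

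For small $t$, both $\zeta$ and $r(t)-c$ are parallel along $r(t)$. The transport $\eta(t)$ of any $\eta\in\Sigma\cap\nu^\perp$ therefore lies in $\Sigma_{r(t)}(\zeta)$ and is tangent to $\partial C_{r(t)}$ at $\zeta$. Since the nullity is constant on this boundary near $\zeta$, differentiating $S_\zeta v=0$ along it shows that $S_{\eta(t)}$ maps $\ker S_\zeta$ into $\im S_\zeta$. It also commutes with $S_\zeta$, so it annihilates $\ker S_\zeta$. Thus $\dot\eta=-S_\eta\dot r=0$.

We conclude that $\eta$ and $r(t)-c$ are normal at $r(t)$ for small $t$, and hence for all $t$ by analyticity. Their derivatives are tangent, so they are parallel along the whole circle. The transport of $\Sigma$ to $q$ is $(\Sigma\cap\nu^\perp)\oplus\R\nu=\Sigma$, as required.

\emph{Case $m=0$.} Here $S_\zeta\succ0$, so $\zeta$ has another minimizer $q$. By Lemma~\ref{lem:tie}, $q-p\in N_p$. This vector is non-negative on $C_p$ and orthogonal to $\zeta$, so it is a positive multiple of $\nu$. Since $\|q\|=1$, we obtain \eqref{eq:reflect}. In particular, $\zeta$ has exactly two minimizers, and $q\in\Sigma$.

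The map $(p,\zeta)\mapsto(q,\zeta)$ into $\mathcal B$ is continuous and locally injective. It is open by invariance of domain. After discarding a nowhere dense set, we may thus assume that $(q,\zeta)\in\mathcal B^\circ$. The nullity there is also zero, since otherwise $\zeta$ would have infinitely many minimizers. The map $\pi$ then embeds neighbourhoods of both points onto the same hypersurface $Z\subset V$.

On $Z$, regard $p$ and $q$ as smooth functions of $\zeta$. The two horizontal distributions become $T_p$ and $T_q$. By (F4), they generate under brackets the involutive distributions
\[
\mathcal D_p=\Sigma_p(\zeta)^\perp,\qquad \mathcal D_q=\Sigma_q(\zeta)^\perp.
\]
It suffices to show that $T_q\subset\mathcal D_p$ throughout $Z$. Indeed, this gives $\mathcal D_q\subset\mathcal D_p$, and the dimensions agree, so $\Sigma_q(\zeta)=\Sigma$.

If $\dim M\ge2$, then $T_q=\mathfrak gq$, and $Xq=P_TXq+B_Xq$ with projections taken at $p$. The first term is orthogonal to $\Sigma$. The second lies in $\mathfrak h_pq$ by (F2), and it is orthogonal to $\Sigma$ by (F1) because $q\in\Sigma$.

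If $\dim M=1$, transport $\zeta$ along $p(t)$ at unit speed. By \eqref{eq:reflect}, $q(t)$ is a parallel normal field along $p(t)$, so $\dot q\in T_{p(t)}\cap T_{q(t)}$. If $T_q\ne T_p$, then $q(t)$ is constant for small $t$, and so is $\|p(t)-q\|>0$. By analyticity, all of $M$ would lie at this distance from $q$, which is impossible since $q\in M$. Hence $T_q=T_p$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:lie}}\label{app:lie}

Let $\mathfrak b\subset\so(V_+)$ be the Lie algebra generated by the $B_X$, and let $P_2$ be the projector onto $V_2$. The rotations are generated by
\[
X_i=y_i\partial_s-s\partial_i,\qquad X_{ij}=y_i\partial_j-y_j\partial_i,
\]
where $\partial_i=\partial/\partial y_i$. On $V_+$ we have $B_{X_{ij}}=X_{ij}$ and $B_i:=B_{X_i}=X_i+s\partial_iP_2$. A direct computation gives
\[
[B_i,B_j]=-X_{ij}+(2k-1)X_{ij}P_2.
\]
Thus $\mathfrak b$ contains the operators $X_{ij}P_2$. Let $Y_0\subset V_2$ consist of $s^{2k-2}$ times the harmonic quadratics in $y$. Since $n-1\ge3$, these operators act absolutely irreducibly on $Y_0$, and they vanish on $Y_0^\perp$.

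We use the following observation twice. Suppose that a subalgebra $\mathfrak k\subset\mathfrak b$ acts absolutely irreducibly on a subspace $Y$ of dimension at least three, and by zero on $Y^\perp$. Suppose also that some element of $\mathfrak b$ has zero $(Y,Y)$ block and non-zero off-diagonal block $O:Y^\perp\to Y$. Bracketing with $K\in\mathfrak k$ removes the $(Y^\perp,Y^\perp)$ block and replaces $O$ by $KO$. By Burnside's theorem, iteration produces the block $LO$ for every $L\in\operatorname{End}(Y)$. Taking $L$ of rank one gives $Y\wedge v\subset\mathfrak b$ for some non-zero $v\in Y^\perp$. Therefore $\so(Y\oplus\R v)\subset\mathfrak b$.

The observation applies to $Y_0$ and $B_1$, because $B_1$ maps $V_2$ injectively into $V_3$ when $k\ge2$. We may thus choose a maximal subspace $Y\supset Y_0$ with $\so(Y)\subset\mathfrak b$. The $(Y,Y)$ block of any element of $\mathfrak b$ again belongs to $\mathfrak b$ and can be subtracted. The observation and maximality now show that $Y$, and hence $Y^\perp$, is $\mathfrak b$-invariant.

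For every $f\in Y^\perp$, the component $f_2\in V_2$ is a multiple of $s^{2k-2}\|y\|^2$. Write $f_3=s^{2k-3}g(y)$. Applying the previous statement to $B_if$ gives $\partial_ig=c_i\|y\|^2$. Equality of mixed derivatives forces $c_iy_j=c_jy_i$, so $g=0$. Hence $f_3=0$ for all $f\in Y^\perp$.

Suppose that a non-zero $f\in Y^\perp$ had its lowest component in $V_j$ with $j\ge3$. Applying $j-3$ suitable operators $B_i$ would give an element of $Y^\perp$ with non-zero component in $V_3$, a contradiction. Therefore $f\mapsto f_2$ is injective on $Y^\perp$, and $\dim Y^\perp\le1$. Finally, $\mathfrak b$ annihilates $u$, so $u\in Y^\perp$. Thus $Y=W$ and $\mathfrak b=\so(W)$. \hfill$\blacksquare$

\end{document}
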